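# Totally Δ-Modular Stochastic Programs: 2Δ + O(1) Copies of a Scenario Block Decide

Claude

*Autonomous unpublished manuscript*

An integer matrix is *totally Δ-modular* if all its subdeterminants have absolute value at most Δ; the case Δ = 1 is total unimodularity. We study extensive-form constraint matrices in which a scenario block is repeated, as happens when scenarios differ only in costs and right-hand sides. We prove that there is an absolute constant $c_1$ such that, if the matrix with $2\Delta+c_1$ copies of the block is totally Δ-modular, then so is the matrix with any number of copies. The block and the rest of the matrix may have arbitrary sizes and integer entries. In the worst case at least $2\Delta+1$ copies are needed, so the bound is optimal up to the additive constant. Our $c_1$ is very large, and we also prove the explicit bound $4\Delta+4\lfloor\log_2\Delta\rfloor+1$. Necessary and sufficient conditions follow for two-stage programs with finitely many block types, and for multistage programs whose matrices depend only on the stage.

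Key words: Stochastic Integer Programming; Total Unimodularity; Bounded Subdeterminants

---

## 1. Introduction

A two-stage stochastic integer program with $K$ scenarios can be written as

$$\min\ c^Tx+\sum_{k=1}^K (d^k)^Ty^k \tag{1}$$

subject to

$$T^kx+W^ky^k\ge h^k,\qquad x\in\mathbb Z_+^{n_1},\quad y^k\in\mathbb Z_+^{n_2},\qquad 1\le k\le K. \tag{2}$$

The probabilities are absorbed in the costs $d^k$. The technology matrices $T^k$, the recourse matrices $W^k$ and the right-hand sides $h^k$ are integral and have $m$ rows.

For an integer matrix $B$, let $\delta(B)$ be the largest absolute value of a subdeterminant, the empty determinant being 1. For an integer $\Delta\ge1$, the matrix is *totally Δ-modular* if $\delta(B)\le\Delta$. It is *totally unimodular* (TU) if $\delta(B)=1$. If the matrix of (2) is totally Δ-modular, then the coordinates of each vertex of the linear relaxation have a common denominator of at most Δ.

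When costs and right-hand sides are sampled, the same pair $(T,W)$ occurs in many scenarios. We therefore consider

$$B_K=\begin{pmatrix}A&S&S&\cdots&S\\ T&W&&&\\ T&&W&&\\ \vdots&&&\ddots&\\ T&&&&W\end{pmatrix}, \tag{3}$$

with $K$ copies of $W$, where $A,S,T,W$ are integer matrices of compatible sizes. The matrix $A$ may have no rows, or it may hold first-stage constraints and scenarios of other types. Program (1)–(2) has $S=0$. Allowing $S\neq0$ admits constraints on sample averages and gives the 4-block matrices of Hemmecke et al. [6].

Our question is when $B_K$ is totally Δ-modular for every $K$. Let $\kappa(\Delta)$ be the least positive integer $\kappa$ such that, for all $A,S,T,W$,

$$\delta(B_\kappa)\le\Delta\quad\Longleftrightarrow\quad \delta(B_K)\le\Delta\ \text{ for all }K\ge1. \tag{4}$$

Since the blocks may be arbitrarily large, even the existence of $\kappa(\Delta)$ needs proof. We show that

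$$2\Delta+1\le\kappa(\Delta)\le 2\Delta+O(1).$$

Kong, Schaefer and Ahmed [8] gave sufficient conditions for the matrix of (2) to be TU, and a characterization under simple recourse. Their main conditions [8, Theorems 5 and 6] require compatible signings of the blocks, and continue to hold when scenarios are repeated. Sun et al. [14] gave sufficient conditions for multistage programs. Condition (4) is necessary as well as sufficient, and it applies to every Δ. Our concern is the dependence on Δ, and we make no attempt to optimize the bound for particular small values.

Unimodularity of multicommodity network matrices, a special class with repeated blocks, was studied by Evans et al. [3] and Truemper and Soun [15]. Hemmecke and Schultz [7] and Aschenbrenner and Hemmecke [2] showed that test sets of stochastic programs are assembled from finitely many pieces as $K$ grows, but those pieces depend on the blocks. Closest to our method are Geelen et al. [4] and Paat et al. [11]. From them we take the ideas of working relative to a clique and of stacking obstructions, each of which doubles a determinant [11, Proposition 2.2]. Our lower bound is related to their spikes [11, Proposition 2.1]. Counting residues modulo a basis lattice goes back to Gomory [5].

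Section 2 describes the subdeterminants of (3) in terms of a single block. Section 3 bounds the size of a lattice simplex with small minors. Section 4 proves the main result, Theorem 4. Section 5 applies it to stochastic programs, and Section 6 concludes.

## 2. Flats and Frames of a Recourse Matrix

Throughout this section $W$ is TU and has $m\ge1$ rows. We call $W$ *connected* if the bipartite graph joining row $i$ to column $j$ when $W_{ij}\ne0$ is connected. Each column $a$ of $(I\,|\,W)$ is regarded as the linear form $a(u)=u^Ta$ on $\mathbb R^m$.

We use the following standard facts about matroids [10]. The column matroid of $(I\,|\,W)$ is binary, as are its minors, and it is connected when $W$ is. Any two elements of a connected matroid lie in a common circuit. In a binary matroid, the symmetric difference of two circuits is a disjoint union of circuits. We also need a theorem of Tutte.

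**Theorem 1** *(Tutte [16]) If $a$ is an element of a connected matroid $M$, then $M\backslash a$ or $M/a$ is connected.*

**Definition 1** *A* flat *is a subspace $F=\{u\in\mathbb R^m: a(u)=0 \text{ for all } a\in J\}$, where $J$ is a set of columns of $(I\,|\,W)$. A* frame *is a basis of the lattice $F\cap\mathbb Z^m$ for some flat $F$. A vector is* elementary *if it forms a frame by itself.*

Every set of unit vectors is a frame, including the empty set. The restrictions of the columns to $F$ represent the matroid obtained by contracting $J$.

**Proposition 1** *Let $F$ be a flat of dimension $d$. If the columns $a_1,\dots,a_d$ are independent on $F$, then $u\mapsto(a_1(u),\dots,a_d(u))$ maps $F\cap\mathbb Z^m$ bijectively onto $\mathbb Z^d$. The flat $F$ has a frame of elementary vectors. Every set of columns that is minimally dependent on $F$ satisfies on $F$ a linear relation with coefficients $\pm1$.*

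**Proof:** Take the set $J$ defining $F$ to be independent. Together with $a_1,\dots,a_d$ it forms a square submatrix of $(I\,|\,W)$ of determinant $\pm1$, which proves the first claim. Such columns $a_i$ always exist, and the preimages of the unit vectors of $\mathbb Z^d$ are elementary. For the last claim, remove one member of the dependent set, extend the rest to $d$ columns independent on $F$, and apply Cramer's rule. □

**Proposition 2** *Suppose $S=0$. Choose $K$ frames, possibly empty. Stack some rows of $A$ with the rows $u^TT$, where $u$ runs through these frames, and keep a set of columns that makes the result square. Up to sign, the nonzero determinants obtained in this way are exactly the nonzero subdeterminants of $B_K$.*

**Proof:** Take a nonsingular submatrix of $B_K$ that uses rows $R_k$ and columns $J_k$ of the $k$th copy of $W$. Then $W[R_k,J_k]$ has full column rank, so $\det W[R'_k,J_k]=\pm1$ for some $R'_k\subseteq R_k$. From each row in $R_k\setminus R'_k$, subtract the integer combination of the rows $R_k'$ that clears its entries in $J_k$.

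The coefficient vectors $u$ of the new rows lie in the flat

$$F_k=\{u: u_i=0\ (i\notin R_k),\ \ u^TW_j=0\ (j\in J_k)\}.$$

They restrict to the unit vectors on $R_k\setminus R'_k$, and a vector of $F_k$ is determined by these coordinates. Hence they form a frame. The columns $J_k$ are now zero outside the rows $R'_k$, so deleting these rows and columns changes the determinant only by a sign. What remains has the stated form.

Conversely, every flat is defined by an independent set of columns, and so has the form $F_k$ with $W[R_k,J_k]$ of full column rank. The same calculation applies. Changing the frame of a flat affects only the sign. □

Two configurations of elementary vectors will be important.

**Definition 2** *Vectors $z_0,\dots,z_d\in\mathbb Z^m$ form a* clique *if, for each nonempty $U\subseteq\{0,\dots,d\}$, the differences $z_i-z_j$ with $i,j\in U$ generate $F_U\cap\mathbb Z^m$ for some flat $F_U$ of dimension $|U|-1$. The vectors $z_i-z_j$ with $i\neq j$ are its* edges. *A* doubler *is a set of four elementary vectors that generate a sublattice of index 2 in $F\cap\mathbb Z^m$ for some flat $F$ of dimension 4.*

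The edges of a clique are elementary, and the edges of any tree on a subset of $\{0,\dots,d\}$ form a single frame. The next proof adapts the classical argument that finds a subdivided $K_{2,3}$ in a 2-connected non-Hamiltonian graph.

**Proposition 3** *Let $W$ be connected, and let $\psi:\mathbb R^m\to\mathbb R^d$ be linear and onto. Then there is a clique $z_0,\dots,z_d$ whose images under $\psi$ are affinely independent, or a doubler whose images are linearly independent.*

**Proof:** If $d\le1$, take $z_0=0$ and, for $d=1$, a unit vector $z_1$ with $\psi(z_1)\ne0$. Assume $d\ge2$.

Consider pairs $(F,E)$ in which $F$ is a flat with $\psi(F)=\mathbb R^d$, and $E$ is a set of columns whose restrictions to $F$ form a connected matroid $M$ of rank $\dim F$. The space $\mathbb R^m$ with all columns is such a pair. Choose one with $|E|$ minimum.

Suppose $F$ contains some $u\ne0$ with $\psi(u)=0$, and choose $a\in E$ with $a(u)\neq0$. Since $M$ is connected and has rank at least 2, $a$ is not a coloop. Moreover, $\psi(F\cap\ker a)=\mathbb R^d$. By Theorem 1, one of $(F,E\setminus\{a\})$ and $(F\cap\ker a,E\setminus\{a\})$ is a smaller pair, a contradiction. Thus $\psi$ is bijective on $F$, and it suffices to find in $F$ a clique with $d+1$ members or a doubler.

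Let $C$ be a largest circuit of $M$. Suppose first that $C=\{a_0,\dots,a_d\}$ spans $M$. After changing signs of columns, $\sum_i a_i=0$ on $F$. By Proposition 1, the forms $a_i$ identify $F\cap\mathbb Z^m$ with $\{v\in\mathbb Z^{d+1}:\sum_i v_i=0\}$. Let $z_i$ correspond to $e_i-e_0$. These vectors form a clique, with $F_U=\{u\in F:a_i(u)=0\text{ for } i\notin U\}$.

Otherwise, choose an element $a$ outside the closure of $C$, and a circuit $C'$ that contains $a$ and meets $C$. The set $C'\setminus C$ is a union of circuits of $M/C$. Let $C_3$ be one that contains $a$. Then $|C_3|\ge2$, because $a$ is not a loop of $M/C$. Also, $C_3$ is independent in $M$, being a proper subset of $C'$. Hence $C_3\cup C_1$ is a circuit of $M$ for some nonempty proper subset $C_1$ of $C$.

Put $C_2=C\setminus C_1$. The set $C_3\cup C_2$ is a disjoint union of circuits. Each of them meets $C_3$, and therefore contains $C_3$, since $C_3$ is a circuit of $M/C$. So $C_3\cup C_2$ is a circuit. The maximality of $C$ gives $|C_1|,|C_2|\ge|C_3|\ge2$.

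The linear relations among $C_1\cup C_2\cup C_3$ form a space of dimension 2. One of them has support $C_2\cup C_3$, so those with supports $C_1\cup C_2$ and $C_1\cup C_3$ are proportional on $C_1$. By Proposition 1, we can therefore change signs so that each of $C_1,C_2,C_3$ sums to the same form $\sigma$ on $F$.

Choose distinct $a_i,b_i\in C_i$ for $i=1,2,3$. Extend the independent set $(C_1\cup C_2\cup C_3)\setminus\{b_2,b_3\}$ to a basis of $M$. Let $F'\subseteq F$ be the flat on which all members of this basis other than $a_1,b_1,a_2,a_3$ vanish. On $F'$ we have $\sigma=a_i+b_i$ for each $i$, and $(\sigma,a_1,a_2,a_3)$ identifies $F'\cap\mathbb Z^m$ with $\mathbb Z^4$. Consider the vectors

$$(1,0,0,0),\quad(1,1,1,0),\quad(1,1,0,1),\quad(1,0,1,1).$$

Each is primitive and is annihilated by three columns that are independent on $F'$, one from each pair $\{a_i,b_i\}$. Hence each is elementary. Their determinant is $-2$, so they form a doubler. □

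## 3. Lattice Simplices with Small Minors

This section uses two known results.

**Theorem 2** *(Sas [12]) Every compact convex set $P\subset\mathbb R^2$ contains a convex quadrilateral, possibly degenerate, of area at least $(2/\pi)\operatorname{area}(P)$.*

**Theorem 3** *(Natarajan [9]; see [13, Lemma 29.4]) Let $Y\subseteq Y_1\times\dots\times Y_k$, where $k\geq 1$ and $|Y_i|\le r$ for all $i$. If no projection of $Y$ onto $s$ coordinates contains a product of $s$ two-element sets, then $|Y|\le(kr^2)^{s-1}$.*

**Proposition 4** *There is an absolute constant $c_0$ with the following property. Let $1\le\Delta<D$ be integers, and let $\Lambda\subset\mathbb R^N$ be a lattice containing $\mathbb Z^N$ with index at most $D$. Let $Q\subset\Lambda$ consist of $p$ affinely independent points. Suppose that every nonempty minor of every matrix whose rows are differences of points of $Q$ has absolute value at most $\rho=\Delta/D$. Then:*

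*(a) $p\le2\Delta$.*

*(b) If $\Delta\ge c_0$ and $p\ge0.9\Delta$, then $p\le\Delta+c_0$, and $\Lambda$ contains a vector $g\ne0$ with $\|g\|_\infty\le c_0/D$.*

**Proof:** Put $G=\Lambda/\mathbb Z^N$. Each coordinate varies by at most $\rho<1$ on $Q$, so the points of $Q$ have distinct residues in $G$.

(a) Assume $p\ge2$, and define the integer $k\ge1$ by $k\Delta<D\le(k+1)\Delta$. By affine independence, different multisets of $k$ points of $Q$ have different sums. Two such sums differ by at most $k\rho<1$ in each coordinate, so they have distinct residues in $G$. Therefore

$$(k+1)\Delta\ \ge\ \binom{p-1+k}{k}=\prod_{i=1}^k\frac{p-1+i}{i}\ \ge\ \frac{p(k+1)}2, \tag{5}$$

which proves (a).

(b) We take Δ larger than a suitable absolute constant. If $k\ge2$, the product in (5) is at least $p(p+1)(k+1)/6$. This gives $p(p+1)\le6\Delta$, contrary to $p\ge0.9\Delta$. Hence $k=1$, and

$$\rho\ge 1/2,\qquad p\ge0.9\rho D\ge0.45D. \tag{6}$$

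Let $\chi_i:G\to\mathbb R/\mathbb Z$ be the character given by coordinate $i$.

*Step 1: For $i\ne j$ there are integers $a,b$, not both zero, with $|a|,|b|\le80$ and $a\chi_i+b\chi_j=0$.*

Let $\Lambda'$ and $Q'$ be the projections of $\Lambda$ and $Q$ onto these two coordinates. Put $e=[\Lambda':\mathbb Z^2]$ and $P=\operatorname{conv}Q'$. The map $G\to\Lambda'/\mathbb Z^2$ has fibres of size $|G|/e$, so $|Q'|\ge pe/D\ge0.9\rho e$.

A convex quadrilateral with consecutive vertices $v_1,\dots,v_4\in P$ has area $\frac12|\det(v_3-v_1,v_4-v_2)|$. The determinant is affine in each vertex, so its absolute value is maximized at points of $Q'$ and is at most $\rho$. Theorem 2 gives $\operatorname{area}(P)\le\pi\rho/4$. Since $P$ lies in a unit square, its perimeter is at most 4.

Let $\mu$ be the Euclidean covering radius of $\Lambda'$. The Voronoi cells of $\Lambda'$ centered at points of $Q'$ have area $1/e$ each and lie within distance $\mu$ of $P$. Thus

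$$0.9\rho\le\pi\rho/4+4\mu+\pi\mu^2.$$

Since $\rho\ge1/2$, it follows that $\mu>1/80$.

Let $v$ be a shortest nonzero vector of $\Lambda'$, and let $\ell$ be the spacing of the lattice lines parallel to $v$. The minimality of $v$ gives $\ell^2+|v|^2/4\ge|v|^2$. Hence $\mu^2\le(\ell^2+|v|^2)/4<\ell^2$. A vector normal to $v$ of length $1/\ell<80$ has an integer inner product with every point of $\Lambda'$. It is integral because $\mathbb Z^2\subseteq\Lambda'$, and we take it as $(a,b)$.

*Step 2: Some coordinate character has a kernel of bounded size.*

Relabel so that $\chi_1$ has the largest order $\nu$ among the $\chi_i$. Put $H=\ker\chi_1$ and $\eta=|H|=|G|/\nu$. For $i\ne1$, take a relation $a\chi_1+b\chi_i=0$ from Step 1. If $b\ne0$, then $b\chi_i$ vanishes on $H$. If $b=0$, then $\nu\le80$. In both cases $|\chi_i(H)|\le80$.

By (6), some coset of $H$ contains the residues of a set $Y\subseteq Q$ with $|Y|\ge p/\nu\ge0.45\eta$. On $Y$, each coordinate takes at most 80 values, and distinct values differ by at least $1/80$. Suppose $\eta\ge2$. Choose coordinates one at a time, each at least halving the common kernel in $H$, until that kernel is trivial. This gives at most $\log_2\eta$ coordinates that separate the points of $Y$.

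Let $s=2^{13}$, and suppose a projection of $Y$ onto $s$ coordinates contains a product of two-element sets. Differences of opposite vertices of this box give the rows of a Hadamard matrix of order $s$, with each column scaled by at least $1/80$. The determinant has absolute value at least $(\sqrt s/80)^s>1$, contrary to the hypothesis. Theorem 3, applied to the separating coordinates, now gives

$$0.45\eta\le(6400\log_2\eta)^{s-1}.$$

Hence $\eta\le\eta_0$ for an absolute constant $\eta_0$.

*Step 3: Conclusion.*

The first coordinates of the points of $Q$ lie in $\nu^{-1}\mathbb Z$ and vary by at most $\rho$. Each value is taken at most $\eta$ times. Therefore

$$p\le(\rho\nu+1)\eta\le\Delta+\eta_0.$$

Also $\nu\ge p/\eta_0\ge0.45D/\eta_0$, which exceeds 80 for large Δ. So $b\ne0$ in each relation $a\chi_1+b\chi_i=0$. Choose $g'\in\Lambda$ with $g'_1=1/\nu$. Coordinate $i$ of $80!\,g'$ is congruent modulo 1 to $-80!\,a/(b\nu)$. Subtracting an integer vector gives $g\in\Lambda$ with

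$$g_1=80!/\nu\ne0,\qquad \|g\|_\infty\le80\cdot80!/\nu.$$

The lower bound on $\nu$ proves (b) for a sufficiently large $c_0$. □

## 4. Characterizing Totally Δ-Modular Stochastic Programs

We begin with an observation on fixing rows of a determinant. Let $A_0$ be an integer $r\times(r+n)$ matrix with $n\ge1$. Then there is an integer $(r+n)\times n$ matrix $\Pi$ such that

$$\left|\det\begin{pmatrix}A_0\\V\end{pmatrix}\right|=|\det(V\Pi)|\quad\text{for every } n\times(r+n)\text{ matrix }V. \tag{7}$$

Indeed, choose a unimodular $U$ with $A_0U=(A_1\,|\,0)$ and $A_1$ square. Take the last $n$ columns of $U$, and multiply one of them by $\det A_1$.

**Definition 3** *Let $W$ be TU, and let $\varphi:\mathbb R^m\to\mathbb R^n$, $n\ge1$, be a linear map with an integer matrix. A* list *is a sequence of $n$ elementary vectors. Its* value *is the absolute determinant of their images under $\varphi$. Its* cost *is the least number of frames into which it can be partitioned. A list is* violating *if its value exceeds Δ.*

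By Proposition 2, the cost counts the copies of the block used to realize a determinant. Write $\lambda=\lfloor\log_2\Delta\rfloor$.

**Proposition 5** *There is an absolute integer constant $c_1\geq 1$ such that, if $W$ is TU and connected and a violating list exists, then:*

*(a) some violating list has cost at most $4\Delta+4\lambda+1$;*

*(b) some violating list has cost at most $2\Delta+c_1$.*

**Proof:** (a) Since a violating list exists, $\varphi$ is onto. Choose doublers $Z_1,\dots,Z_t$ whose $4t$ images are linearly independent, with $t$ as large as possible.

Suppose $t\ge\lambda+1$. Complete $Z_1,\dots,Z_{\lambda+1}$ with unit vectors to a list of nonzero value. Replacing each doubler by a frame of its flat divides the determinant by $2^{\lambda+1}$ and leaves an integer. The value is therefore at least $2^{\lambda+1}>\Delta$. The unit vectors form one frame, so the cost is at most $4\lambda+5$, which satisfies (a).

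Now suppose $t\le\lambda$, and put $d=n-4t$. Apply Proposition 3 to $\varphi$ taken modulo the span of the images of the doublers. By the maximality of $t$, we obtain a clique $z_0,\dots,z_d$ such that

$$\varphi(Z_1),\dots,\varphi(Z_t),\ \varphi(z_1-z_0),\dots,\varphi(z_d-z_0)\quad\text{form a basis of }\mathbb R^n. \tag{8}$$

Among all violating lists, choose a list $L$ containing as many edges of this clique as possible, and let $D>\Delta$ be its value. Its edges form a forest on $\{0,\dots,d\}$. Let $p$ be the number of components, including isolated vertices. Then $L$ has $d+1-p$ edges and $N=4t+p-1$ other members. The edges of each component form one frame, so

$$\operatorname{cost}(L)\le p+N=2p+4t-1. \tag{9}$$

Express vectors of $\mathbb R^n$ in the basis $\varphi(L)$, and let $f:\mathbb R^n\to\mathbb R^N$ record the coefficients of the members that are not edges. The lattice generated by $\varphi(L)$ has index $D$ in $\mathbb Z^n$, and $f$ maps it onto $\mathbb Z^N$. Hence $\Lambda=f(\mathbb Z^n)$ contains $\mathbb Z^N$ with index at most $D$.

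Choose one vertex $i$ in each component of the forest, and let $Q\subset\Lambda$ consist of the points $f(\varphi(z_i))$. The kernel of $f$ is spanned by the images of the forest edges. By (8), these $p$ points are therefore affinely independent.

Consider a minor of order $j\ge1$ formed from nonzero differences of points of $Q$. Its rows correspond to $j$ edges, and its columns to $j$ members of $L$ that are not edges. Replacing those members by those edges gives a list whose value is $D$ times the absolute value of the minor. This list has more edges than $L$, so its value is at most Δ.

Thus Proposition 4 applies and gives $p\le2\Delta$. Together with (9), this proves (a).

(b) By (a), we may assume $\Delta\ge c_0$ and $4\lambda+9\le\Delta/5$, since the finitely many other values of Δ can be absorbed in $c_1$. Fix an absolute integer $t_0\ge3$ with

$$2^{t_0}\ge c_0(4t_0+1).$$

We keep the notation of (a). If $t\ge\lambda+1$, the list found there has cost at most $2\Delta$. If $t\le\lambda$ and $p<0.9\Delta$, the same bound follows from (9).

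In the remaining case, Proposition 4(b) gives $p\le\Delta+c_0$ and a vector $0\ne g\in\Lambda$ with $\|g\|_\infty\le c_0/D$. If $t\le t_0$, then (9) is at most $2\Delta+2c_0+4t_0$. Assume therefore that $t>t_0$.

By (8), the spans of the sets $f(\varphi(Z_j))$ are four-dimensional and form a direct sum. We can thus choose $t_0$ of them whose sum does not contain $g$. Take a frame for the flat of each chosen doubler. Let $V$ be the $4t_0\times N$ matrix whose rows are the images of these frames under $f\circ\varphi$.

The vector $g$ and the rows of $V$ are independent elements of $\Lambda$, so they have a nonzero minor of order $4t_0+1$. Its absolute value is at least $1/D$, because every coordinate projection of $\Lambda$ has covolume at least $1/D$. Expanding along the row $g$ shows that $V$ has a minor of order $4t_0$ with absolute value at least $1/(c_0(4t_0+1))$.

Replace the members of $L$ indexed by the columns of this minor with the chosen doublers. The resulting list has value at least

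$$D\cdot\frac{2^{t_0}}{c_0(4t_0+1)}\ge D>\Delta.$$

In particular, some violating list contains two disjoint doublers $Z,Z'$, and $n>8$.

Apply (7) to the eight rows given by the images of frames of the flats of $Z$ and $Z'$. This gives an integer linear map $\varphi':\mathbb R^m\to\mathbb R^{n-8}$ such that the value of any list $(Z,Z',L')$ is four times the value of $L'$ with respect to $\varphi'$. Hence $(Z,Z',L')$ is violating exactly when the latter value exceeds $\Delta'=\lfloor\Delta/4\rfloor\ge1$.

Such a list $L'$ exists. By (a), applied to $\varphi'$ and $\Delta'$, it can be chosen with cost at most $\Delta+4\lambda+1$. Then $(Z,Z',L')$ is violating and has cost at most $\Delta+4\lambda+9\le2\Delta$. This proves (b). □

The next proposition handles the linking rows.

**Proposition 6** *If $W$ is TU and connected, $S\ne0$ and $T\ne0$, then $\delta(B_{2\Delta+1})>\Delta$.*

**Proof:** In the bipartite graph of $W$, take a shortest path from the set of rows where $T$ is nonzero to the set of columns where $S$ is nonzero. Call its ends $i$ and $j$. The path is induced. Among its rows, $T$ is nonzero only in row $i$, and among its columns, $S$ is nonzero only in column $j$.

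The submatrix $W'$ on the path is square and bidiagonal, with entries $\pm1$ on both diagonals. Hence $\det W'=\pm1$ and $((W')^{-1})_{ji}=\pm1$. Choose $a,b$ with $T_{ia}\ne0$ and $S_{bj}\ne0$. By the Schur complement formula, row $b$ and column $a$ of $A$, together with all $2\Delta+1$ copies of $W'$, give a subdeterminant equal up to sign to

$$A_{ba}\pm(2\Delta+1)S_{bj}T_{ia}.$$

This number and the subdeterminant $A_{ba}$ cannot both lie in $[-\Delta,\Delta]$. □

The lower bound needs only two recourse variables per scenario.

**Example 1** *Let $s\ge1$. Take first-stage variables $a_1,\dots,a_s,b_1,\dots,b_s,w,w'$, and let the left-hand sides in scenario $k$ be*

$$a_i+y_1^k,\qquad b_i+y_2^k\qquad(1\le i\le s),\qquad w+y_1^k+y_2^k,\qquad w'+y_1^k+y_2^k. \tag{10}$$

*Here $A$ and $S$ have no rows, $T=I$, and $W$ is TU. We claim that*

$$\delta(B_K)=\lceil K/2\rceil\qquad\text{for }1\le K\le2s. \tag{11}$$

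To prove this, append an identity matrix below $B_K$. Up to sign, the maximal minors of the result are the subdeterminants of $B_K$. With the convention $y^0=0$, its rows are the forms (10) for $0\le k\le K$ and the forms $y_1^k,y_2^k$ for $1\le k\le K$. Make the unimodular change of variables

$$L_k=y_1^k,\quad R_k=-w-y_2^k,\quad \alpha_i=-a_i,\quad\beta_i=b_i-w,\quad\gamma=w'-w,$$

where $L_0=0$. The rows become

$$L_k-\alpha_i,\quad \beta_i-R_k,\quad L_k-R_k,\quad L_k-R_k+\gamma,\quad L_k-L_0,\quad R_0-R_k.$$

View them as arcs of a graph on the nodes $L_k,R_k,\alpha_i,\beta_i$, and call an arc *marked* if it contains $\gamma$.

A nonsingular maximal submatrix selects a connected spanning subgraph with exactly one cycle. Add the rows around that cycle with the appropriate signs. This shows that the determinant is, up to sign, the number of marked arcs traversed in one direction minus the number traversed in the other.

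The arcs between $\{L_k,\alpha_i\}$ and $\{R_k,\beta_i\}$ form $K+1$ parallel pairs, and all marked arcs are among them. A cycle consisting of one pair gives $\pm1$. Any other cycle uses at most one arc of each pair and crosses equally often in both directions. Its determinant therefore has absolute value at most $j=\lfloor(K+1)/2\rfloor=\lceil K/2\rceil$. The cycle

$$L_0,R_0,\beta_1,R_1,L_1,\alpha_1,L_2,\dots,R_{2j-1},L_{2j-1},\alpha_j,L_0$$

attains $j$ if it uses the marked arc in the even-indexed pairs only. It extends to a connected spanning subgraph with no other cycle, which proves (11).

In particular, $T=I$ and total unimodularity of $W$ do not imply that $B_3$ is TU. Corollary 5 in the preprint version of [8] therefore needs an additional hypothesis.

**Theorem 4** *There is an absolute constant $c_1$ such that, for every integer $\Delta\ge1$,*

$$2\Delta+1\ \le\ \kappa(\Delta)\ \le\ \min\{\,2\Delta+c_1,\ \ 4\Delta+4\lfloor\log_2\Delta\rfloor+1\,\}. \tag{12}$$

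*Thus, for arbitrary integer matrices $A,S,T,W$, the matrix $B_K$ in (3) is totally Δ-modular for every $K$ if and only if $B_{\kappa(\Delta)}$ is. The lower bound holds already for two-stage programs with $T=I$ and $W$ TU.*

**Proof:** Example 1 with $s=\Delta+1$ has $\delta(B_{2\Delta})=\Delta$ and $\delta(B_{2\Delta+1})=\Delta+1$. This proves the lower bound.

Let $\kappa$ be the minimum in (12), with $c_1$ from Proposition 5, and note that $\kappa\ge2\Delta+1$. Suppose $\delta(B_\kappa)\le\Delta$, and let $K>\kappa$. The matrix $W$ is TU, since otherwise its $\kappa$ diagonal copies would give a subdeterminant of absolute value at least $2^\kappa>\Delta$.

Assume first that $W$ is connected and has at least one row and one column. By Proposition 6, $S=0$ or $T=0$. Transposition preserves the form (3), so we may assume $S=0$.

Suppose $\delta(B_K)>\Delta$, and represent a subdeterminant of absolute value greater than Δ as in Proposition 2. By Proposition 1, the frames can be taken to consist of elementary vectors. Their total size $n$ is positive, since $\delta(A)\le\Delta$. Fix the chosen rows of $A$ and the chosen columns. By (7), there is an integer linear map $\varphi:\mathbb R^m\to\mathbb R^n$ such that the absolute determinant obtained from any $n$ elementary vectors is the value of that list.

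A violating list exists, so Proposition 5 supplies one of cost at most $\kappa$. By Proposition 2, its value is the absolute value of a subdeterminant of $B_\kappa$, a contradiction.

For general $W$, split the block according to the components of its bipartite graph. Raise the number of copies from $\kappa$ to $K$ for one component at a time. If the component is a single row or column, this only repeats a row or column and leaves $\delta$ unchanged. Otherwise, absorb all copies of the other components into $A$, pad the component's linking matrices with zeros, and apply the connected case. Each step preserves total Δ-modularity, and the last matrix is $B_K$ up to permutations. □

## 5. Applications to Stochastic Programs

Because $A$ is arbitrary in Theorem 4, the technology and recourse matrices may be random. Given integer pairs $(T^1,W^1),\dots,(T^r,W^r)$, let $B(\mu)$ be the matrix of (2) in which pair $i$ occurs in $\mu_i$ scenarios.

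**Corollary 1** *The matrix $B(\mu)$ is totally Δ-modular if and only if $B(\bar\mu)$ is, where $\bar\mu_i=\min\{\mu_i,\kappa(\Delta)\}$. In particular, $B(\mu)$ is totally Δ-modular for all $\mu$ if and only if it is so when every pair occurs $\kappa(\Delta)$ times.*

**Proof:** "⇒": $B(\bar\mu)$ is a submatrix of $B(\mu)$.

"⇐": Restore the multiplicities one at a time. At each step, apply Theorem 4 with all scenarios of the other types placed in $A$. □

The hypotheses of [8, Theorems 5 and 6] imply that $B(\mu)$ is TU for all $\mu$. Corollary 1 characterizes that property, together with its counterpart for every Δ.

The number of distinct pairs cannot be bounded in the same way. Take simple recourse, and let $T^k$ be the $k$th row of the incidence matrix of an odd cycle. Every proper subfamily gives a TU matrix, but the whole family does not.

Next consider a multistage program on a scenario tree. We say that it has *stagewise fixed matrices* if the constraints at a node $v$ of stage $t$ are $\sum_{s\le t}A_{ts}x_{v(s)}\ge h_v$. Here $v(s)$ is the ancestor of $v$ at stage $s$, with $v(t)=v$, and the integer matrices $A_{ts}$ do not depend on $v$.

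**Corollary 2** *For a given number of stages and stagewise fixed matrices, the extensive form is totally Δ-modular on every finite scenario tree if and only if it is so on the complete $\kappa(\Delta)$-ary tree.*

**Proof:** Every finite tree lies in a complete $K$-ary tree for some $K\ge\kappa(\Delta)$. Starting from the $\kappa(\Delta)$-ary tree, raise the number of children to $K$ one node at a time, in order of increasing stage. When a node is treated, the subtrees rooted at its children are still identical, and their variables occur in no other constraints. Theorem 4 therefore applies at each step. □

Theorem 4 also shows that the largest subdeterminant is at least linear in $K$ until it reaches its final value.

**Corollary 3** *For every family (3) and every $K$, either $\delta(B_K)=\sup_{K'}\delta(B_{K'})$ or $\delta(B_K)>(K-c_1)/2$.*

**Proof:** If the second alternative fails, then $K\ge\kappa(\Delta)$ for $\Delta=\delta(B_K)$, and Theorem 4 gives the first. □

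By (11), the factor $1/2$ cannot be improved.

Once the matrix with $\kappa(\Delta)$ copies of each pair in Corollary 1, or the matrix of the $\kappa(\Delta)$-ary tree in Corollary 2, is known to be totally Δ-modular, the bound holds for every finite distribution of costs and integer right-hand sides. Each vertex of each such linear relaxation then has a common denominator of at most Δ. For $\Delta=2$, the pure integer programs are solvable in time strongly polynomial in the dimensions of the extensive form, by the algorithm of Artmann et al. [1].

## 6. Conclusions

Whether a repeated scenario block keeps all subdeterminants at most Δ in absolute value is decided by $2\Delta+O(1)$ copies, whatever the dimensions of the block and whatever the surrounding integer matrix. A two-stage program with two recourse variables per scenario shows that $2\Delta$ copies are not enough.

The proof does not determine the additive constant. The value it gives is very large, so the explicit bound in (12) is the relevant one for moderate Δ. We do not know whether $\kappa(\Delta)=2\Delta+1$ for every Δ.
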